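# Exact Feedback-Assisted Reliability of Regular Extreme Quantum Channels near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Berta showed that the Petz–Rényi channel information, which governs the entanglement-assisted random-coding exponent, can be strictly superadditive. They bounded its regularization by the sandwiched Rényi information of order $1/(2-\alpha)$. We show that with feedback this single-letter bound gives the exact error exponent for a large class of channels. Call a finite-dimensional channel regular if its capacity-achieving input is unique and has full rank, and its dispersion is positive. For every regular channel that is an extreme point of the set of channels, the fixed-length reliability function with entanglement and noiseless feedback equals $\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}[\widetilde I_{1/(2-\alpha)}-R]$ on an interval of rates ending at capacity. For arbitrary regular channels, we give a necessary and sufficient condition for this formula to hold near capacity. The amplitude damping channels and Fourier measurements that witness superadditivity satisfy the condition. The optimal codes superpose two channel inputs, one of which serves to shape the state of the environment.

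## I. Introduction

Shared entanglement removes much of the complexity of quantum channel coding. The entanglement-assisted capacity $C_{\rm EA}$ is a single-letter mutual information [2], and noiseless feedback does not increase it [3]. The second-order term is also single-letter [4]. Above capacity, the optimal decay of the success probability is determined by the sandwiched Rényi channel information $\widetilde I_\alpha$ with $\alpha>1$, with or without feedback [5, 6].

Below capacity the situation is different. The random-coding exponent of Cheng and Liu [7] is expressed through the Petz–Rényi channel information $I_\alpha$. Cheng and Berta [1] proved that $I_\alpha$ is strictly superadditive for amplitude damping channels and for a family of Fourier measurements. The resulting achievability bound therefore involves an optimization over arbitrarily many channel uses. This casts doubt on whether the error exponent of such channels can have a single-letter description.

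## II. Feedback and the quality of communication

For discrete memoryless classical channels, the sphere-packing bound survives feedback, as Nakiboğlu showed by a method of Augustin [8]. The fixed-length feedback exponent thus equals the random-coding exponent above the critical rate. A characterization at all positive rates was recently given by Zong [9]. For the quantum erasure channel with classical feedback, the exponent was determined by Wilde [10]. For activated non-signaling codes, it is known for classical-quantum channels, and an achievability bound is known in general [11]. None of these results covers the superadditive channels of [1].

We determine the feedback-assisted exponent near capacity for those channels and for every regular extreme channel. The answer is single-letter and is governed by an additive quantity. That quantity is $\widetilde I_{1/(2-\alpha)}$, which appears in [1] as an upper bound on the regularized Petz information. Our main contribution is a feedback code that attains it.

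## III. System Model

All systems are finite-dimensional and logarithms are natural. Let $\mathscr N_{\mathsf A\to\mathsf B}$ have minimal Stinespring isometry $V:\mathsf A\to\mathsf{BE}$ and complementary channel $\mathscr N^c=\operatorname{Tr}_{\mathsf B}[V\cdot V^\dagger]$. We restrict $\mathsf B$ to the support of $\mathscr N(\mathbf 1)$. An input state $\rho$ defines
$$|\psi^\rho\rangle_{\mathsf{RBE}}=\sum_i|i\rangle_{\mathsf R}\otimes V\sqrt\rho\,|i\rangle ,\qquad \rho_{\mathsf R}=\rho^\top .$$
With $I(\rho)=I(\mathsf R:\mathsf B)_{\psi^\rho}$, the capacity is $C_{\rm EA}=\max_\rho I(\rho)$.

A *feedback code* uses the channel exactly $n$ times to send one of $\lceil e^{nR}\rceil$ equiprobable messages. Alice and Bob may share entanglement, keep quantum memories, and apply arbitrary local operations. Before each use, Bob may send Alice any quantum system without noise. By teleportation, classical feedback is equally powerful. There is no forward communication other than through $\mathscr N$.

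Let $\varepsilon^\star(n,R)$ be the infimum of the average error probability. We write $\underline E_{\rm fb}(R)$ and $\overline E_{\rm fb}(R)$ for the lower and upper limits of $-\frac1n\log\varepsilon^\star(n,R)$. When they agree, their common value $E_{\rm fb}(R)$ is the *reliability function*.

We call $\mathscr N$ **regular** if $I(\rho)$ has a unique maximizer $\rho_\star$, this maximizer has full rank, and the dispersion
$$\mathcal V=\operatorname{Tr}\Big[\psi^{\rho_\star}_{\mathsf{RB}}\big(\log\psi^{\rho_\star}_{\mathsf{RB}}-\log(\rho_\star^\top\otimes\mathscr N(\rho_\star))\big)^2\Big]-C_{\rm EA}^2$$
is positive. The first two conditions hold whenever $\mathscr N$ is *irreducible*, meaning that no projector $P\ne0,\mathbf 1$ satisfies $\mathscr N(P\cdot P^\perp)=0$ (Lemma E.1).

We call $\mathscr N$ **extreme** if it is not a proper mixture of two different channels. By Choi's theorem [12], this holds exactly when the linear map $\mathscr N^c$ is surjective. Extreme channels are dense among the channels with at most $\dim\mathsf A$ Kraus operators [13].

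## IV. Error exponent and sandwiched Rényi information

The sandwiched Rényi information is
$$\widetilde I_\beta(\mathscr N)=\max_\rho\min_\sigma\widetilde D_\beta\big(\psi^\rho_{\mathsf{RB}}\,\big\|\,\rho_{\mathsf R}\otimes\sigma_{\mathsf B}\big),\tag{1}$$
and $I_\alpha(\mathscr N)$ is defined in the same way from the Petz divergence. The random-coding exponent is $E_{\rm r}(R)=\sup_{1/2\le\alpha<1}\frac{1-\alpha}\alpha[I_\alpha(\mathscr N)-R]$. Ref. [1] shows that
$$I_\alpha(\mathscr N)\le\tfrac1nI_\alpha(\mathscr N^{\otimes n})\le\widetilde I_{\frac1{2-\alpha}}(\mathscr N).\tag{2}$$
The right-hand side defines the exponent
$$\widetilde E(R)=\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\Big[\widetilde I_{\frac1{2-\alpha}}(\mathscr N)-R\Big].\tag{3}$$
Inequality (2) only limits what the random-coding formula can give. This leaves two operational questions.

> (Q1) Does $\widetilde E(R)$ bound the exponent of every feedback code?
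>
> (Q2) For which channels is $\widetilde E(R)$ attained?

The first has a positive answer.

**Proposition 1 (Converse).** For every channel and every $R>\widetilde I_{1/2}(\mathscr N)$, we have $\overline E_{\rm fb}(R)\le\widetilde E(R)$.

The proof is in Appendix D.

## V. Exact Reliability

**Theorem 2 (Extreme channels).** Let $\mathscr N$ be regular and extreme. There is $R_0<C_{\rm EA}$ such that, for all $R\in(R_0,C_{\rm EA})$, the reliability function exists and
$$E_{\rm fb}(R)=\max_{0<\alpha<1}\frac{1-\alpha}{\alpha}\Big[\widetilde I_{\frac1{2-\alpha}}(\mathscr N)-R\Big].$$

Theorem 2 is a special case of a criterion that answers (Q2) near capacity for all regular channels. Put $s=1-\alpha$. To a saddle point $(\rho,\sigma)$ of (1) at $\beta=1/(1+s)$, associate the *tilted environment state*
$$\omega=\frac{G_s(\rho,\sigma)^{1/(1+s)}}{\operatorname{Tr}G_s(\rho,\sigma)^{1/(1+s)}},\qquad G_s(\rho,\sigma)=\operatorname{Tr}_{\mathsf B}\big[\sigma^sV\rho^{1+s}V^\dagger\big].\tag{4}$$
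We call the order $\alpha$ **reachable** if, for some saddle point, $\omega$ lies in the range of the linear map $\mathscr N^c$.

**Theorem 3 (Criterion).** Let $\mathscr N$ be regular. There is $R_0<C_{\rm EA}$ such that, for all $R\in(R_0,C_{\rm EA})$, the supremum in (3) is attained and the following hold.

1. If some maximizing order is reachable, then $E_{\rm fb}(R)$ exists and equals $\widetilde E(R)$.
2. Otherwise, $\overline E_{\rm fb}(R)<\widetilde E(R)$.

**Corollary 4 (The superadditive channels).** Let $\mathscr N$ be an amplitude damping channel with $0<\gamma<1$, or a single-heavy Fourier measurement of [1] in dimension $d\ge3$. On an interval of rates ending at capacity,
$$E_{\rm fb}(R)=\widetilde E(R)>E_{\rm r}(R).$$

These statements are proved in Appendix E. For amplitude damping, the result reads $E_{\rm fb}(R)=\max_{0<s<1}\frac{-\log Q_s-sR}{1-s}$, where
$$Q_s=\min_{0\le u\le1}\max_{0\le v\le1}\Big\{\big[(1-u)^{1+s}(1-v)^s+(1-\gamma)u^{1+s}v^s\big]^{\frac1{1+s}}+\big[\gamma u^{1+s}(1-v)^s\big]^{\frac1{1+s}}\Big\}^{1+s}.\tag{5}$$

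## VI. The Feedback Code

We explain the idea here and give the proof in Appendix C. In terms of the environment, the two divergences behind (2) are
$$e^{-sD_{1-s}}=\operatorname{Tr}\big[G_s\,\mathscr N^c(\rho)^{-s}\big],\qquad e^{-s\widetilde D_{1/(1+s)}}=\inf_{\omega}\operatorname{Tr}\big[G_s\,\omega^{-s}\big].$$
Such representations underlie the duality relations for Rényi entropies [15]. They show that the gap arises because the environment holds $\mathscr N^c(\rho)$ instead of the tilted state $\omega$.

Suppose that $\omega=\mathscr N^c(\tau)$. If the *signal* input $\rho^{\otimes n}$ is coherently superposed with a *cover* input $\tau^{\otimes n}$, the environment state dominates a multiple of $\omega^{\otimes n}$. The signal branch then obeys the sandwiched bound. However, errors in the cover branch are controlled only by a Petz quantity, and they can cancel the gain.

Feedback removes this obstruction. Bob supplies the inputs block by block, and Alice encodes by permuting the systems she receives. After each cover block, Bob coherently tests whether it was received well. When the test fails, he switches to the signal input and resumes the cover input only with a small amplitude. Each further failure therefore carries a penalty. The penalty can be chosen large enough to suppress the errors of the cover branch, yet small enough to preserve its effect on the environment.

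## VII. Discussion

For regular extreme channels with feedback, the sandwiched Rényi information describes the exponents on both sides of capacity. Orders above one give the strong converse exponent [5, 6], and orders slightly below one give the error exponent.

The formula is compatible with tensor products. A product of irreducible extreme channels with positive dispersion has the same three properties, and $\widetilde I_\beta$ is additive for $\beta\in[1/2,1)$ [14]. Near its capacity, the exponent of the product is therefore (3) with the sum of the individual informations.

Three questions are not settled here. We do not treat low rates, although Proposition C.1 gives explicit single-letter inequalities that certify achievability at a given order. We do not identify the exponent when the criterion of Theorem 3 fails. We also make no claim about the exact exponent without feedback.

## References

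[1] H.-C. Cheng and M. Berta, Superadditivity for entanglement-assisted communication, arXiv:2607.15151.

[2] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, IEEE Trans. Inf. Theory **48**, 2637 (2002).

[3] G. Bowen, IEEE Trans. Inf. Theory **50**, 2429 (2004).

[4] K. Fang and Z. Song, Second-order entanglement-assisted classical capacity, arXiv:2612.20511.

[5] T. Cooney, M. Mosonyi, and M. M. Wilde, Commun. Math. Phys. **344**, 797 (2016).

[6] K. Li and Y. Yao, Strong converse exponent for entanglement-assisted communication, IEEE Trans. Inf. Theory **70** (2024).

[7] H.-C. Cheng and P.-C. Liu, Error exponents for quantum packing problems via an operator layer cake theorem, arXiv:2507.06232.

[8] B. Nakiboğlu, The sphere packing bound for DSPCs with feedback à la Augustin, IEEE Trans. Commun. **67** (2019).

[9] Y. Zong, Fixed-length feedback reliability of finite discrete memoryless channels, arXiv:2612.28071.

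[10] M. M. Wilde, Finite-blocklength classical communication over the quantum erasure channel with and without classical feedback, arXiv:2610.00440.

[11] A. Oufkir, M. Tomamichel, and M. Berta, arXiv:2410.01084.

[12] M.-D. Choi, Linear Algebra Appl. **10**, 285 (1975).

[13] M. B. Ruskai, Some open problems in quantum information theory, arXiv:0708.1902.

[14] Li and Xu (2026), as cited in [1].

[15] M. Müller-Lennert et al., J. Math. Phys. **54**, 122203 (2013); M. Tomamichel, M. Berta, and M. Hayashi, J. Math. Phys. **55**, 082206 (2014).

[16] L. Burri, Doubly minimized Petz and sandwiched Rényi mutual information: Properties, arXiv:2406.01699.

[17] K. M. R. Audenaert et al., Phys. Rev. Lett. **98**, 160501 (2007).

[18] M. Nussbaum and A. Szkoła, Ann. Statist. **37**, 1040 (2009).

[19] C. A. McCarthy, Israel J. Math. **5**, 249 (1967).

[20] T. Ando, Linear Algebra Appl. **26**, 203 (1979); Math. Z. **197**, 403 (1988).

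[21] M. Hayashi, Commun. Math. Phys. **289**, 1087 (2009).

[22] S. Beigi, J. Math. Phys. **54**, 122202 (2013).

[23] T.-C. Lin, I. H. Kim, and M.-H. Hsieh, Lett. Math. Phys. **113**, 68 (2023).

## Appendix A: Definitions and Notation

Powers of positive operators are taken on their supports. We write $\{A>B\}$ for the projector onto the positive part of $A-B$, and $\{A\le B\}$ for its complement. We set $\|A\|_p=(\operatorname{Tr}|A|^p)^{1/p}$, also for $p<1$. The Petz and sandwiched divergences are
$$D_\alpha(\rho\|\sigma)=\tfrac1{\alpha-1}\log\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}],\qquad\widetilde D_\alpha(\rho\|\sigma)=\tfrac1{\alpha-1}\log\operatorname{Tr}\big[(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\big].$$
Our conventions give $\mathscr N(\mathbf 1)>0$ and $\mathscr N^c(\mathbf 1)>0$. We use the following known facts.

**(F1)** Both divergences are nondecreasing in $\alpha$ and tend to the relative entropy $D$ as $\alpha\uparrow1$. Moreover, $\widetilde D_\alpha\le D_\alpha$, and $D_{1-r}\le\widetilde D_{1/(1+r)}$ for $0<r<1$. Also $\widetilde I_\beta(\mathscr N)\to C_{\rm EA}$ as $\beta\to1$. See [1] and its references.

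**(F2)** Given an ensemble of states $\varrho_x$ and $\alpha\in[1/2,1]$, the channel $x\mapsto\varrho_x$ has an $M$-message code with average error at most $1.102\,M^{(1-\alpha)/\alpha}\operatorname{Tr}[(\mathbb E_x\varrho_x^\alpha)^{1/\alpha}]$ [7].

**(F3)** For $\alpha\in[1/2,1)$, the quantity $\min_{\xi,\zeta}D_\alpha(\theta_{\mathsf{RB}}\|\xi_{\mathsf R}\otimes\zeta_{\mathsf B})$ is additive under tensor products of states $\theta$ [16].

**(F4)** For $A,B\ge0$ and $0<t<1$, we have $\operatorname{Tr}[A\{A\le B\}]\le\operatorname{Tr}[A^tB^{1-t}]$ [17]. If $A=\sum_ia_i|e_i\rangle\langle e_i|$ and $B=\sum_jb_j|f_j\rangle\langle f_j|$ are spectral decompositions, then every test $0\le T\le\mathbf 1$ satisfies [18]
$$\operatorname{Tr}[A(\mathbf 1-T)]+\operatorname{Tr}[BT]\ge\tfrac12\sum_{i,j}\min\{a_i,b_j\}\,|\langle e_i|f_j\rangle|^2 .$$

**(F5)** For $A,B\ge0$ and $0<t\le1$, we have $\operatorname{Tr}(A+B)^t\le\operatorname{Tr}A^t+\operatorname{Tr}B^t$. For arbitrary matrices and $1\le p\le2$, we have $\|A+B\|_p^p+\|A-B\|_p^p\le2\|A\|_p^p+2\|B\|_p^p$ [19].

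**(F6)** For $0<s\le1$, the map $(A,B)\mapsto\operatorname{Tr}[A^{1+s}K^\dagger B^{-s}K]$ is jointly convex on $A\ge0$, $B>0$. For $A,B\ge0$ and $1<p\le2$, we have $\|A^{p-1}-B^{p-1}\|_{p/(p-1)}\le\|A-B\|_p^{p-1}$ [20].

## Appendix B: Properties of the Sandwiched Rényi Information

### 1. Variational form

For $0<s\le1$, put $J_s=\widetilde I_{1/(1+s)}(\mathscr N)$. Call an operator $X>0$ on $\mathsf E$ *admissible* if $\mathscr N^{c\dagger}(X)\le\mathbf 1$. With $V_X=X^{s/2}V$, define
$$f(\rho,\sigma,\omega)=\operatorname{Tr}\big[\rho^{1+s}V_X^\dagger(\sigma^s\otimes\omega^{-s})V_X\big].$$
The reverse Hölder inequality gives
$$Q_s(\rho,\sigma;X):=\big\|X^{s/2}G_s(\rho,\sigma)X^{s/2}\big\|_{1/(1+s)}=\inf_{\omega}f(\rho,\sigma,\omega),\tag{B1}$$
where $\omega$ ranges over full-rank states.

By (F6), $f$ is jointly convex in $(\rho,\omega)$, and it is concave in $\sigma$. The continuous function (B1) is therefore convex in $\rho$ and concave in $\sigma$. Its saddle points form a nonempty product of compact convex sets. Denote the saddle value by $Q_s(X)$. It is positive and continuous in $s$ and $X$. We omit $X$ when $X=\mathbf 1$.

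The vector $(\rho_{\mathsf R}\otimes\sigma)^{s/2}|\psi^\rho\rangle$ has $\mathsf E$-marginal $G_s(\rho,\sigma)$. Its $\mathsf{RB}$-marginal has the same nonzero spectrum and is the operator in the definition of $\widetilde D_{1/(1+s)}$. Hence $Q_s(\rho,\sigma)$ has the same saddle points as (1), and
$$Q_s=e^{-sJ_s}.$$

**Lemma B.1 (Stationarity).** Let $(\rho,\sigma)$ be a saddle point with $\rho,\sigma>0$, and let $0<s<1$. Then its tilted state $\omega$ has full rank and
$$\operatorname{Tr}_{\mathsf B}[\sigma^sV\rho^{1+s}V^\dagger]=Q_s\,\omega^{1+s},\qquad\operatorname{Tr}_{\mathsf E}[\omega^{-s}V\rho^{1+s}V^\dagger]=Q_s\,\sigma^{1-s}.\tag{B2}$$

*Proof.* Since $G_s(\rho,\sigma)>0$, the state (4) is the unique minimizer in (B1). The first identity restates (4).

The differentiable function $f(\rho,\cdot,\omega)$ dominates $Q_s(\rho,\cdot)$ and touches it at its interior maximizer $\sigma$. Thus $\sigma$ is a stationary point of the concave function $f(\rho,\cdot,\omega)$ on the state space, and so maximizes it. The equality case of Hölder's inequality gives the second identity. ∎

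### 2. Orders near one

For an input state $\tau$, let
$$K_r(\tau)=\min_{\xi,\zeta}D_{1-r}(\psi^\tau_{\mathsf{RB}}\|\xi_{\mathsf R}\otimes\zeta_{\mathsf B}).$$

**Lemma B.2.** Let $\mathscr N$ be regular, and put $\sigma_\star=\mathscr N(\rho_\star)$. As $s\downarrow0$, the following hold uniformly over saddle points $(\rho,\sigma)$.

1. We have $(\rho,\sigma)\to(\rho_\star,\sigma_\star)$ and $J_s\le I(\rho)-s\mathcal V/2+o(s)$.
2. We have $\widetilde D_2(\mathscr N^c(\rho)\|\omega)=O(s^2)$.
3. If $\omega$ is in the range of $\mathscr N^c$, there is a state $\tau$ with $\mathscr N^c(\tau)=\omega$ and $K_r(\tau)\ge I(\rho)-r\mathcal V/2+o(s)$ for $r\in\{s/2,s\}$.

*Proof.* Since $J_s\le I(\rho)\le C_{\rm EA}$ and $J_s\to C_{\rm EA}$, uniqueness of the maximizer gives $\rho\to\rho_\star$.

The saddle property gives $\widetilde D_{1/(1+s)}(\psi^{\rho_\star}_{\mathsf{RB}}\|\rho_\star^\top\otimes\sigma)\le J_s\le C_{\rm EA}$. By monotonicity in the order, every limit point $\sigma_0$ of $\sigma$ obeys this bound at each fixed order below one, and hence at order one. At order one the left side equals $C_{\rm EA}+D(\sigma_\star\|\sigma_0)$. Thus $\sigma_0=\sigma_\star$.

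The expression
$$e^{-rD_{1-r}(\psi^\tau_{\mathsf{RB}}\|\xi\otimes\zeta)}=\langle\psi^\tau|\,\xi^r\otimes\zeta^r\otimes\mathscr N^c(\tau)^{-r}|\psi^\tau\rangle$$
is smooth in $(r,\tau,\xi,\zeta)$ near $(0,\rho_\star,\rho_\star^\top,\sigma_\star)$. As the arguments tend to this point, Taylor's theorem gives
$$D_{1-r}(\psi^\tau_{\mathsf{RB}}\|\xi\otimes\zeta)=D(\psi^\tau_{\mathsf{RB}}\|\xi\otimes\zeta)-r\mathcal V/2+o(r).\tag{B3}$$
Together with $J_s\le D_{1/(1+s)}(\psi^\rho_{\mathsf{RB}}\|\rho_{\mathsf R}\otimes\mathscr N(\rho))$, this proves part 1.

The state (4) is smooth in $(s,\rho,\sigma)$ near $(0,\rho_\star,\sigma_\star)$ and equals $\mathscr N^c(\rho)$ at $s=0$. So $Z=\mathscr N^c(\rho)-\omega$ is traceless and $O(s)$. Part 2 follows from $\widetilde D_2(\omega+Z\|\omega)=\log(1+\operatorname{Tr}[Z\omega^{-1/2}Z\omega^{-1/2}])$.

For part 3, fix a real-linear right inverse of $\mathscr N^c$ on the Hermitian operators in its range. Applying it to $Z$ gives a Hermitian $\tau=\rho+O(s)$ with $\mathscr N^c(\tau)=\omega$. This $\tau$ has unit trace and is positive for small $s$. The gradient of $I$ along the state space vanishes at $\rho_\star$, so $I(\tau)=I(\rho)+o(s)$.

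Since $K_r(\tau)\le C_{\rm EA}$, the limit-point argument above shows that the minimizers $(\xi,\zeta)$ tend to $(\rho_\star^\top,\sigma_\star)$. Now apply (B3) and $D(\psi^\tau_{\mathsf{RB}}\|\xi\otimes\zeta)\ge I(\tau)$. ∎

### 3. Unreachable orders

**Lemma B.3.** Suppose that all saddle points at $s$ have full rank and that $\alpha=1-s$ is not reachable. Then $Q_s(X)>Q_s$ for some admissible $X$.

*Proof.* Let $\mathcal P$ be the set of optimal inputs, and fix an optimal $\sigma$. Write $\omega(\rho)$ for the state (4). The set $\omega(\mathcal P)$ is compact.

It is also convex. Let $(\bar\rho,\bar\omega)$ be a convex combination of pairs $(\rho,\omega(\rho))$ with $\rho\in\mathcal P$. Then $\bar\rho\in\mathcal P$, and joint convexity gives $f(\bar\rho,\sigma,\bar\omega)\le Q_s=Q_s(\bar\rho,\sigma)$. Uniqueness of the minimizer in (B1) yields $\bar\omega=\omega(\bar\rho)$.

Separating $\omega(\mathcal P)$ from the range of $\mathscr N^c$, we obtain a Hermitian $Z$ with $\mathscr N^{c\dagger}(Z)=0$ and $\operatorname{Tr}[Z\omega]\ge1$ on $\omega(\mathcal P)$. For small $t>0$, the operator $X=\mathbf 1+tZ$ is admissible. Let $\rho_t$ be an optimal input for $Q_s(X)$. Its limit points as $t\downarrow0$ lie in $\mathcal P$. Differentiating the norm in (B1) gives
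$$Q_s(X)\ge Q_s(\rho_t,\sigma;X)=Q_s(\rho_t,\sigma)\big(1+st\operatorname{Tr}[Z\omega(\rho_t)]+O(t^2)\big).$$
Since $Q_s(\rho_t,\sigma)\ge Q_s$, the right side exceeds $Q_s$ for small $t$. ∎

## Appendix C: Achievability

**Proposition C.1.** Let $0<s<1/2$. Let $(\rho,\sigma)$ be a full-rank saddle point whose tilted state is $\omega=\mathscr N^c(\tau)$ for a state $\tau$. Write $K_r=K_r(\tau)$ and $\eta=\widetilde D_{1/(1-s)}(\mathscr N^c(\rho)\|\omega)$. Suppose that some $\kappa>0$ and $r\in(0,1/2]$ satisfy
$$s(J_s-K_s)\le(1-2s)\kappa,\qquad\frac r{1+r}\,(K_r-J_s-\eta-2\kappa)\ge2\kappa.\tag{C1}$$
Then $\underline E_{\rm fb}(R)\ge\frac s{1-s}(J_s-R)$ for every $R>0$.

The proof occupies the rest of this appendix. We use $k$ blocks of $m$ channel uses and set
$$\alpha=1-s,\qquad p=1/\alpha,\qquad Q=Q_s,\qquad\lambda=e^{-m\kappa},\qquad L=\lceil e^{m(J_s+\eta+\kappa)}\rceil .$$
Bold letters denote $m$-fold tensor powers. The notation $a\lesssim b$ means $a\le\operatorname{poly}(m)\,b$, with a polynomial independent of $k$.

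For a vector $\phi$ and an operator $Z\ge0$ on its environment, put
$$\langle Z\rangle_\phi=\operatorname{Tr}_{\rm env}\big[Z|\phi\rangle\langle\phi|\big].$$
This is a positive operator on Bob's systems, and it is monotone in $Z$. By the Schmidt decomposition, $\langle\phi_{\rm env}^{-s}\rangle_\phi=\phi_{\rm Bob}^{\alpha}$.

### 1. The two inputs

We use Hayashi's universal state [21]. In the Schur–Weyl decomposition $\mathsf R^m=\bigoplus_\mu\mathcal Q_\mu\otimes\mathcal P_\mu$, permutations act on the factors $\mathcal P_\mu$. The number of summands and the dimensions of the $\mathcal Q_\mu$ are polynomial in $m$. Let $u$ be the uniform mixture of the maximally mixed states on the summands. It commutes with permutations and with $\boldsymbol\rho_{\mathsf R}$.

If $Z\ge0$ on $\mathsf R^m\mathsf B^m$ commutes with all permutations of $\mathsf R^m$, then
$$Z\lesssim u\otimes\operatorname{Tr}_{\mathsf R^m}Z.\tag{C2}$$
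Indeed, $Z=\bigoplus_\mu Z_\mu\otimes\mathbf 1/\dim\mathcal P_\mu$, where $Z_\mu\le(\dim\mathcal Q_\mu)\,\mathbf 1\otimes\operatorname{Tr}_{\mathcal Q_\mu}Z_\mu$ and $\operatorname{Tr}_{\mathcal Q_\mu}Z_\mu\le\operatorname{Tr}_{\mathsf R^m}Z$.

Let $P=\{u\le2\boldsymbol\rho_{\mathsf R}\}$. Then $\operatorname{Tr}[P\boldsymbol\rho_{\mathsf R}]\ge1/2$. After the channel, the signal and cover vectors are
$$\phi=\frac{P(\psi^\rho)^{\otimes m}}{\|P(\psi^\rho)^{\otimes m}\|},\qquad\chi=(\psi^\tau)^{\otimes m}.$$
The corresponding input vectors on $\mathsf R^m\mathsf A^m$ are invariant under simultaneous permutations of both factors. On either input, Alice's application of $\pi^{-1}$ to $\mathsf A^m$ therefore equals the application of $\pi$ to $\mathsf R^m$. In all formulas below, permutations act on $\mathsf R^m$.

Put $\theta=\chi_{\mathsf R^m\mathsf B^m}$ and
$$\Gamma_0=\langle\boldsymbol\omega^{-s}\rangle_\phi,\qquad\Gamma_1=\langle\boldsymbol\omega^{-s}\rangle_\chi=\theta^\alpha,\qquad\bar\Gamma_i=\frac1{m!}\sum_\pi\pi\Gamma_i\pi^\dagger .$$
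The operator $\langle\omega^{-s}\rangle_{\psi^\rho}$ has the same nonzero spectrum as $\omega^{-s/2}\mathscr N^c(\rho)\omega^{-s/2}$. Hence
$$\|\Gamma_0\|_p\le2e^{ms\eta},\qquad\|\Gamma_1\|_p=1.\tag{C3}$$

The operator $\boldsymbol\rho_{\mathsf R}^{s/2}\bar\Gamma_0\boldsymbol\rho_{\mathsf R}^{s/2}$ is permutation invariant and supported in $P$. By (B2), its $\mathsf B^m$-marginal is at most $2Q^m\boldsymbol\sigma^\alpha$. Using (C2) and $PuP\le2\boldsymbol\rho_{\mathsf R}$, we obtain
$$\bar\Gamma_0\lesssim Q^m\zeta^\alpha,\qquad\zeta:=\boldsymbol\rho_{\mathsf R}\otimes\boldsymbol\sigma.\tag{C4}$$

Let $\xi=\bar\Gamma_1^p/\operatorname{Tr}\bar\Gamma_1^p$. This state is permutation invariant. By (C2), operator monotonicity of $x^t$, and (F3),
$$D_{1-t}(\theta\|\xi)\ge mK_t-O(\log m)\qquad(0<t\le\tfrac12).\tag{C5}$$
In particular,
$$\|\bar\Gamma_1\|_p=\operatorname{Tr}[\bar\Gamma_1\xi^s]=\operatorname{Tr}[\theta^\alpha\xi^s]\lesssim e^{-msK_s}.\tag{C6}$$

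### 2. The inner code and Bob's test

Draw permutations $\pi_1,\dots,\pi_L$ independently and uniformly, and let $\hat\Gamma_i=\frac1L\sum_l\pi_l\Gamma_i\pi_l^\dagger$. Iterating the second inequality of (F5) gives $\mathbb E\|\sum_l\pm A_l\|_p^p\le\sum_l\|A_l\|_p^p$ for independent uniform signs. Symmetrization then gives
$$\mathbb E\|\hat\Gamma_i-\bar\Gamma_i\|_p\le2L^{-s}\|\Gamma_i\|_p .$$
By Markov's inequality, some choice of permutations is within a factor three of this bound for both $i$. Fix such a choice. By (C3), $\eta\ge0$, and the definition of $L$,
$$\lambda^{-s}\|\hat\Gamma_i-\bar\Gamma_i\|_p\lesssim Q^m\qquad(i=0,1).\tag{C7}$$

Let $\Theta=\frac1L\sum_l\pi_l\theta\pi_l^\dagger$. Bob's test is $\Pi=\{\lambda\Theta>\xi\}$, which does not depend on the message. It satisfies
$$\operatorname{Tr}[\Pi\xi]\le\lambda,\qquad\epsilon:=\operatorname{Tr}[\Pi^\perp\Theta]\lesssim\lambda^2.\tag{C8}$$
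The first bound is immediate. For the second, put $t=1/(1+r)$. Apply (F4), then $\widetilde D_t\le D_t$, and then the first inequality of (F5) with the invariance of $\xi$:
$$\epsilon\le\big(\lambda^{-1}e^{-\widetilde D_t(\Theta\|\xi)}\big)^{1-t}\le\big(L\lambda^{-1}e^{-\widetilde D_t(\theta\|\xi)}\big)^{1-t}.$$
Now use $\widetilde D_t\ge D_{1-r}$, (C5), and the second condition in (C1).

### 3. The protocol

Alice's codeword is a string $\mathbf l=(l_1,\dots,l_k)\in[L]^k$. Bob keeps a qutrit record for each block, with basis values $x_j\in\{0,1,2\}$. He does not measure the records during transmission. Set $x_0=0$. Block $j$ consists of three steps.

1. Coherently controlled on the previous record, Bob prepares
$$\sqrt{1-a}\,|0\rangle|\text{signal}\rangle_{\mathsf R^m\mathsf A^m}+\sqrt a\,|1\rangle|\text{cover}\rangle_{\mathsf R^m\mathsf A^m},$$
where $a=1$ if $x_{j-1}=1$ and $a=\lambda$ otherwise. He sends $\mathsf A^m$ to Alice.
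2. Alice permutes these systems by $\pi_{l_j}^{-1}$ and sends all of them through the channel.
3. On the branch where the new record is $1$, Bob applies the isometry $|1\rangle|v\rangle\mapsto|1\rangle\Pi|v\rangle+|2\rangle\Pi^\perp|v\rangle$. He leaves the branch $0$ unchanged.

Alice retains no quantum system. The final state of Bob and the environment is
$$\Psi=\sum_{x\in\{0,1,2\}^k}\sqrt{w(x)}\;|x\rangle\otimes\bigotimes_j\phi_{x_j,l_j},$$
where $\phi_{0,l}=\pi_l\phi$, $\phi_{1,l}=\Pi\pi_l\chi$ and $\phi_{2,l}=\Pi^\perp\pi_l\chi$. The weight $w(x)$ is the product of the factors $a$ or $1-a$ along $x$.

Let $N(x)$ be the number of twos in $x$. Each two ends its own run $1\cdots12$, possibly with no ones, and starting a run costs a factor $\lambda$. A string without zeros has at most $N(x)+1$ runs. Therefore
$$w(x)\le\lambda^{N(x)}\ \text{ for all }x,\qquad w(x)\ge\lambda^{1+N(x)}\ \text{ for }x\in\{1,2\}^k.\tag{C9}$$

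Let $\omega_{i,l}$ be the environment marginal of $\phi_{i,l}$. Then $\omega_{1,l}+\omega_{2,l}=\boldsymbol\omega$. Define
$$\Omega_l=\omega_{1,l}+\lambda\,\omega_{2,l},\qquad\text{so that}\qquad\lambda\boldsymbol\omega\le\Omega_l\le\boldsymbol\omega .$$
The records are orthogonal, so the lower bound in (C9) gives
$$\Psi_{\rm env}\ge\lambda\bigotimes_j\Omega_{l_j}.$$

Let $\varrho_{\mathbf l}$ be Bob's final state. Since $x^{-s}$ is operator decreasing, pinching over the $3^k$ records gives
$$\varrho_{\mathbf l}^\alpha=\langle\Psi_{\rm env}^{-s}\rangle_\Psi\le\lambda^{-s}3^k\bigoplus_xw(x)\bigotimes_j\langle\Omega_{l_j}^{-s}\rangle_{\phi_{x_j,l_j}} .$$
Average over uniform $\mathbf l$. The triangle inequality and the upper bound in (C9) yield
$$\|\mathbb E_{\mathbf l}\,\varrho_{\mathbf l}^\alpha\|_p\le\lambda^{-s}3^k(q_0+q_1+\lambda q_2)^k,\qquad q_i=\Big\|\frac1L\sum_l\langle\Omega_l^{-s}\rangle_{\phi_{i,l}}\Big\|_p.\tag{C10}$$
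We show next that $q_0+q_1+\lambda q_2\lesssim Q^m$.

### 4. Cover blocks

From $\Omega_l^{-s}\le\lambda^{-s}\boldsymbol\omega^{-s}$ we get $q_1\le\lambda^{-s}\|\Pi\hat\Gamma_1\Pi\|_p$ and $q_2\le\lambda^{-s}\|\hat\Gamma_1\|_p$. Jensen's inequality and (C8) give
$$\|\Pi\bar\Gamma_1\Pi\|_p^p\le\operatorname{Tr}[\Pi\bar\Gamma_1^p]\le\lambda\|\bar\Gamma_1\|_p^p .$$
By (C6), (C7), and the first condition in (C1),
$$q_1+\lambda q_2\lesssim Q^m+\lambda^{1-2s}e^{-msK_s}\lesssim Q^m .$$

### 5. Signal blocks

Put $Z_l=\Omega_l^{-s}-\boldsymbol\omega^{-s}\ge0$ and $\Xi=\frac1L\sum_l\langle Z_l\rangle_{\phi_{0,l}}$. Then
$$q_0\le\|\hat\Gamma_0\|_p+\|\Xi\|_p,\qquad0\le\Xi\le\lambda^{-s}\hat\Gamma_0 .$$
By (C4) and (C7), $\|\hat\Gamma_0\|_p\lesssim Q^m$. It remains to bound $\Xi$, which measures the damage caused by the penalty.

Write $\omega_{2,l}=\boldsymbol\omega^{1/2}F_l\boldsymbol\omega^{1/2}$ with $0\le F_l\le\mathbf 1$. Since $(\mathbf 1-(1-\lambda)F_l)^{-1}\le\mathbf 1+F_l/\lambda$, we have
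$$\operatorname{Tr}[\boldsymbol\omega^2\Omega_l^{-1}]\le1+\lambda^{-1}\operatorname{Tr}\omega_{2,l}.$$
Jensen's inequality in the eigenbases of $\boldsymbol\omega$ and $\Omega_l$ gives $\operatorname{Tr}[\boldsymbol\omega^{1+s}\Omega_l^{-s}]\le(\operatorname{Tr}[\boldsymbol\omega^2\Omega_l^{-1}])^s$. Thus $\operatorname{Tr}[\boldsymbol\omega^{1+s}Z_l]\le\lambda^{-1}\operatorname{Tr}\omega_{2,l}$.

The state $\zeta$ commutes with $P$ and with the permutations. The first identity in (B2) and (C8) therefore imply
$$\operatorname{Tr}[\zeta^s\Xi]\le\frac{2Q^m}L\sum_l\operatorname{Tr}[\boldsymbol\omega^{1+s}Z_l]\le\frac{2Q^m\epsilon}\lambda\lesssim\lambda Q^m.\tag{C11}$$

Operator monotonicity of $x^{p-1}$, Hölder's inequality, and (F6) give
$$\|\Xi\|_p^p\le\lambda^{-s(p-1)}\operatorname{Tr}[\Xi\hat\Gamma_0^{p-1}]\le\lambda^{-s(p-1)}\operatorname{Tr}[\Xi\bar\Gamma_0^{p-1}]+\|\Xi\|_p\big(\lambda^{-s}\|\hat\Gamma_0-\bar\Gamma_0\|_p\big)^{p-1}.$$
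Since $\alpha(p-1)=s$, (C4) yields $\bar\Gamma_0^{p-1}\lesssim Q^{m(p-1)}\zeta^s$. Also $s(p-1)<1$. With (C7) and (C11), we obtain
$$\|\Xi\|_p^p\lesssim Q^{mp}+\|\Xi\|_p\,Q^{m(p-1)}.$$
As $p>1$, this implies $\|\Xi\|_p\lesssim Q^m$. Hence $q_0\lesssim Q^m$.

### 6. The outer code

Apply (F2) to the channel $\mathbf l\mapsto\varrho_{\mathbf l}$. By (C10), there is a feedback code with $M$ messages, $km$ channel uses, and error at most
$$1.102\,M^{s/\alpha}\lambda^{-s/\alpha}\big(\operatorname{poly}(m)\,e^{-msJ_s}\big)^{k/\alpha}.$$
Take $M=\lceil e^{nR}\rceil$ and $k=\lfloor n/m\rfloor$, leaving the remaining uses idle. Letting first $n\to\infty$ and then $m\to\infty$ proves Proposition C.1. ∎

## Appendix D: Converse

We prove a stronger form of Proposition 1, which is needed for the second part of Theorem 3. Let $h(0)=0$. For $0<s\le1$, let $h(s)=\inf_X(-\log Q_s(X))$, where $X$ is admissible. Then $h(s)\le sJ_s$. Define
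$$\widehat E(R)=\sup_{0\le s<1}\frac{h(s)-sR}{1-s}\le\widetilde E(R).$$

**Proposition D.1.** For every channel and every $R>J_1$, we have $\overline E_{\rm fb}(R)\le\widehat E(R)$.

The one-step estimate below uses complex interpolation in the manner of Beigi [22]. Its boundary case is a weighted version of the operator inequality of Lin, Kim and Hsieh [23]. The use of a blockwise mixture of comparison outputs goes back to Augustin's classical method [8].

### 1. An analytic left inverse

For $\sigma>0$ and $Y:\mathsf{BE}\to\mathsf A$, put
$$c_\sigma(Y)=\big\|\mathscr N^{c\dagger}\big(\operatorname{Tr}_{\mathsf B}[\sigma^{-1/2}Y^\dagger Y\sigma^{-1/2}]\big)\big\|_\infty .$$

**Lemma D.2.** Let $0<s\le1$ and $\delta>0$. There are a state $\sigma>0$, a constant $c$ with $s\log c<h(s)+\delta$, and an entire function $Y(z)$, bounded on $0\le\operatorname{Re}z\le1$, such that
$$Y(s)V=\mathbf 1,\qquad\|Y(it)\|_\infty\le1,\qquad c_\sigma(Y(1+it))\le c\qquad(t\in\mathbb R).$$

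*Proof.* Choose an admissible $X$ with $-\log Q_s(X)<h(s)+\delta/2$. Mix an optimal output for $Q_s(X)$ with a fraction $\eta>0$ of the maximally mixed state. The resulting $\sigma>0$ satisfies $f(\rho,\sigma,\omega)\ge(1-\eta)Q_s(X)$ for all $\rho$ and $\omega$.

The function $\log f(\rho,\sigma,\omega)-\eta s\log\det\omega$ therefore has a minimizer with $\omega>0$. Write $f$ for the value of $f(\rho,\sigma,\omega)$ there. Unitary variations show that $\rho$ commutes with $H=V_X^\dagger(\sigma^s\otimes\omega^{-s})V_X>0$, and that $\omega$ commutes with $G=X^{s/2}G_s(\rho,\sigma)X^{s/2}$. Variations of the eigenvalues then give $\rho>0$ and
$$H=f\rho^{-s},\qquad\nu:=f^{-1}\omega^{-s/2}G\,\omega^{-s/2}=(1+\eta\dim\mathsf E)\,\omega-\eta\mathbf 1 .$$
Thus $W=f^{-1/2}(\sigma^{s/2}\otimes\omega^{-s/2})V_X\rho^{s/2}$ is an isometry, and $\operatorname{Tr}_{\mathsf B}[W\rho W^\dagger]=\nu$. Define
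$$Y(z)=f^{-z/(2s)}\,\rho^{z/2}\,W^\dagger\big(\sigma^{z/2}\otimes\omega^{-z/2}X^{z/2}\big).$$
The first two required properties follow from $W^\dagger W=\mathbf 1$. At $z=1+it$,
$$\operatorname{Tr}_{\mathsf B}[\sigma^{-1/2}Y^\dagger Y\sigma^{-1/2}]=f^{-1/s}X^{\bar z/2}\omega^{-\bar z/2}\nu\,\omega^{-z/2}X^{z/2}\le cX,$$
where $c=f^{-1/s}(1+\eta\dim\mathsf E)$. Admissibility of $X$ gives the third property. For small $\eta$, we have $s\log c<h(s)+\delta$. ∎

### 2. One channel use

Purify the code, including the uniform message, so that the initial state is pure and all local operations are isometries. Just before a channel use, let $\psi_{\mathsf{SAF}}$ be the state. Here $\mathsf F$ contains the earlier channel environments, and $\mathsf S$ contains all other systems except the input.

Let $\xi_{\mathsf{SA}}$ be a comparison state whose support contains that of $\psi_{\mathsf{SA}}$. Set $\Delta=\xi_{\mathsf{SA}}\otimes\psi_{\mathsf F}^{-1}$. We regard $\Delta$ as an invertible operator on its support, which contains $\psi$.

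The channel maps $\psi$ to $\psi'=V\psi$. In the comparison process, we replace the channel by the preparation of a state $\sigma>0$. This preserves the support condition and gives $\Delta'=\xi_{\mathsf S}\otimes\sigma\otimes(\psi'_{\mathsf{EF}})^{-1}$.

**Lemma D.3.** Let $0\le s\le1$ and $\delta>0$. There are a state $\sigma_s>0$ and a continuous function $h_s$ on $[0,1]$ with $h_s(s)<h(s)+\delta$, both independent of $\psi$ and $\xi$, such that the following holds. With $\sigma=\sigma_s$, there is a linear map $T$ satisfying
$$T\psi'=\psi,\qquad T(\Delta')^{-z}T^\dagger\le e^{h_s(z)}\Delta^{-z}\quad(0\le z\le1).$$

*Proof.* We first show that every $Y:\mathsf{BE}\to\mathsf A$ satisfies
$$\|\Delta^{1/2}Y(\Delta')^{-1/2}\|_\infty^2\le c_\sigma(Y).\tag{D1}$$
For an orthonormal basis $|a\rangle$ of $\mathsf A$, the operator inside the norm is $\sum_aC_a\otimes D_a$, where
$$C_a=\xi_{\mathsf{SA}}^{1/2}\xi_{\mathsf S}^{-1/2}|a\rangle,\qquad D_a=\langle a|\,\psi_{\mathsf F}^{-1/2}\,Y\sigma^{-1/2}(\psi'_{\mathsf{EF}})^{1/2}.$$
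We have $\sum_aC_a^\dagger C_a\le\mathbf 1$. With $Z=\operatorname{Tr}_{\mathsf B}[\sigma^{-1/2}Y^\dagger Y\sigma^{-1/2}]$, we also have
$$\sum_aD_aD_a^\dagger=\psi_{\mathsf F}^{-1/2}\operatorname{Tr}_{\mathsf A}\big[\mathscr N^{c\dagger}(Z)\,\psi_{\mathsf{AF}}\big]\psi_{\mathsf F}^{-1/2}\le c_\sigma(Y)\mathbf 1 .$$
Writing $\sum_a(\mathbf 1\otimes D_a)(C_a\otimes\mathbf 1)$ as a row times a column proves (D1).

For $s>0$, take $\sigma$ and $Y(z)$ from Lemma D.2. Let $T$ be the compression of $Y(s)$ to the supports of $\Delta'$ and $\Delta$. Then $T\psi'=\psi$. The three-lines theorem for $\Delta^{z/2}Y(z)(\Delta')^{-z/2}$ gives
$$\|\Delta^{s/2}T(\Delta')^{-s/2}\|_\infty^2\le c^s .$$

For this fixed $T$, the function $z\mapsto\log\|\Delta^{z/2}T(\Delta')^{-z/2}\|_\infty^2$ is convex, again by the three-lines theorem. It is at most $\log\|Y(s)\|_\infty^2$ at $z=0$ and, by (D1), at most $\log c_\sigma(Y(s))$ at $z=1$. Let $h_s$ interpolate the bounds at $0$, $s$ and $1$ linearly.

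For $s=0$, use the constant map $Y=V^\dagger$ and any $\sigma>0$. This gives $h_0(0)=0$. ∎

### 3. Proof of Proposition D.1

Fix $R_1\in(J_1,R)$ and $\delta>0$. Put $E=\widehat E(R_1)$ and $\ell(z)=(1-z)E+zR_1$. The value $E$ is finite because $J_s<R_1$ near $s=1$. We have $h\le\ell$ on $[0,1]$.

By Lemma D.3, the relatively open sets $\{z:h_s(z)<\ell(z)+\delta\}$ cover $[0,1]$. Take a finite subcover, indexed by $\mathcal S$. Using a Lebesgue number of this cover and boundedness of the $h_s$, we find $\Lambda>0$ with the following property. For every $z_0\in[0,1]$, some $s\in\mathcal S$ satisfies
$$h_s(z)\le\ell(z)+\delta+\Lambda(z-z_0)^2\qquad(0\le z\le1).\tag{D2}$$

*The comparison process.* Fix $m$, and pad the code with idle uses so that $n=km$. It then has $M\ge e^{(n-m)R}$ messages. The comparison process starts in the true initial state and applies the same local operations. In each block it draws $s\in\mathcal S$ independently and uniformly, and replaces all $m$ channel uses by preparations of $\sigma_s$. Nothing travels from Alice to Bob in this process, so its success probability is $1/M$.

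Let unprimed and primed symbols now refer to the start and end of a block. Local isometries intertwine the operators $\Delta$, so the maps of Lemma D.3 can be composed through the block. The final comparison state dominates $1/|\mathcal S|$ times the one obtained with any fixed $s$. All these states have the same support, since every $\sigma_s$ has full rank. As $x^{-z}$ is operator decreasing, we obtain maps $T_s$ with
$$T_s\psi'=\psi,\qquad T_s(\Delta')^{-z}T_s^\dagger\le|\mathcal S|\,e^{mh_s(z)}\Delta^{-z}\quad(0\le z\le1).\tag{D3}$$

*A potential.* For $x>0$, define
$$g(x)=\max_{0\le z\le1}e^{-m\Lambda z^2}x^{-z},$$
and let $z_0(x)$ be the maximizer. The logarithm of the maximand is a concave quadratic. With $\mathcal Z=\{0,\frac1m,\dots,1\}$, it follows that
$$e^{-m\Lambda z^2}x^{-z}\le g(x)\,e^{-m\Lambda(z-z_0(x))^2},\qquad g(x)\le e^\Lambda\sum_{z\in\mathcal Z}e^{-m\Lambda z^2}x^{-z}.\tag{D4}$$
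For $b>0$, let $\Phi(b)=\langle\psi|g(b\Delta)^{-1}|\psi\rangle$, and define $\Phi'$ likewise.

For $A>0$, the inequality $|v\rangle\langle v|\le tA$ is equivalent to $\langle v|A^{-1}|v\rangle\le t$. In particular, $|\psi'\rangle\langle\psi'|\le\Phi'(b)\,g(b\Delta')$. Conjugating by $T_s$ and using (D3) and (D4), we get
$$\langle\psi|g_s(\Delta)^{-1}|\psi\rangle\le\Phi'(b),\qquad g_s(x):=e^\Lambda|\mathcal S|\sum_{z\in\mathcal Z}e^{mh_s(z)-m\Lambda z^2}(bx)^{-z}.$$

Put $b_-=be^{-m(R_1-E)}$, so that $e^{m\ell(z)}(bx)^{-z}=e^{mE}(b_-x)^{-z}$. For each $x$, apply (D2) with $z_0=z_0(b_-x)$, followed by the first inequality in (D4). This gives
$$\min_{s\in\mathcal S}g_s(x)\le e^\Lambda|\mathcal S|(m+1)\,e^{m(E+\delta)}g(b_-x).$$
Since $\max_sg_s^{-1}\le\sum_sg_s^{-1}$, we conclude that
$$\Phi(b_-)\le c_m\,e^{m(E+\delta)}\,\Phi'(b),\qquad c_m=e^\Lambda|\mathcal S|^2(m+1).\tag{D5}$$

*Conclusion.* Initially $\mathsf F$ is trivial and the comparison state is the true pure state. So $\Delta=1$ on its support and $\Phi(1)=1$. Iterating (D5) gives
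$$\Phi_{\rm final}(b)\ge c_m^{-k}e^{-n(E+\delta)},\qquad b=e^{n(R_1-E)}.$$

On the other hand, $g(x)^{-1}\le e^{m\Lambda}\min\{1,x\}$. At the final time, the Schmidt decomposition identifies $\langle\psi|\min\{1,b\Delta\}|\psi\rangle$ with the double sum in (F4), for the true state of the parties and $b$ times the comparison state. Apply (F4) to the test that the message was decoded correctly. If the code has error $\varepsilon$, then
$$c_m^{-k}e^{-n(E+\delta)}\le2e^{m\Lambda}\big(\varepsilon+b/M\big),\qquad b/M\le e^{mR}e^{-n(E+R-R_1)}.$$

When $\delta+\frac1m\log c_m<R-R_1$, the term $b/M$ is exponentially smaller than the left side. Hence $\overline E_{\rm fb}(R)\le E+\delta+\frac1m\log c_m$. Let $m\to\infty$ and then $\delta\downarrow0$. Finally, $\widehat E$ is convex and finite on $(J_1,\infty)$, so it is continuous there and we may let $R_1\uparrow R$. ∎

## Appendix E: Proofs of the Main Results

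### 1. Theorems 2 and 3

Let $\mathscr N$ be regular, and let $1-s$ be reachable. Take $\tau$ from Lemma B.2, and set $r=s/2$ and $\kappa=s^2\mathcal V/20$. In the notation of Proposition C.1, that lemma gives
$$s(J_s-K_s)\le o(s^2),\qquad\frac r{1+r}(K_r-J_s-\eta-2\kappa)\ge\frac{s^2\mathcal V}8+o(s^2).$$
Here we used $0\le\eta\le\widetilde D_2(\mathscr N^c(\rho)\|\omega)=O(s^2)$. Since $2\kappa=s^2\mathcal V/10$, both conditions in (C1) hold for small $s$.

Choose $s_0<1/2$ such that, for all $0<s\le s_0$:

- every saddle point has full rank;
- (C1) holds whenever $1-s$ is reachable;
- $J_s<C_{\rm EA}$.

This is possible by Lemma B.2. Put $R_0=J_{s_0}$, so that $J_1\le R_0<C_{\rm EA}$, and let $R\in(R_0,C_{\rm EA})$.

The continuous function $\frac s{1-s}(J_s-R)$ is positive for small $s$, tends to zero as $s\downarrow0$, and is negative for $s\ge s_0$. Its supremum $\widetilde E(R)$ is therefore positive and attained, and every maximizer lies in $(0,s_0)$.

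If a maximizing order is reachable, Propositions C.1 and D.1 give
$$\widetilde E(R)\le\underline E_{\rm fb}(R)\le\overline E_{\rm fb}(R)\le\widetilde E(R).$$

Conversely, suppose that $\overline E_{\rm fb}(R)\ge\widetilde E(R)$. Then $\widehat E(R)=\widetilde E(R)>0$ by Proposition D.1. The function $h$ is upper semicontinuous on $(0,1]$, being an infimum of continuous functions, and $h(s)\le sJ_s$. Hence $\widehat E(R)$ is attained at some $s\in(0,s_0)$. This $s$ also maximizes $\frac s{1-s}(J_s-R)$ and satisfies $h(s)=sJ_s$. By Lemma B.3, the order $1-s$ is reachable. This proves Theorem 3.

For an extreme channel, $\mathscr N^c$ is surjective, so every order is reachable. Theorem 2 follows. ∎

### 2. Irreducible channels

**Lemma E.1.** If $\mathscr N$ is irreducible, then $I(\rho)$ has a unique maximizer, and this maximizer has full rank.

*Proof.* Suppose that a maximizer $\rho$ has support projector $P\ne\mathbf 1$, and take a unit vector $v\in\ker\rho$. Let $p_{\mathsf B}$ and $p_{\mathsf E}$ be the weights of $Vv$ in $\ker\mathscr N(\rho)$ and $\ker\mathscr N^c(\rho)$. Expanding the three entropies in $I$ gives
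$$I\big((1-t)\rho+t|v\rangle\langle v|\big)=I(\rho)+(1+p_{\mathsf B}-p_{\mathsf E})\,t\log(1/t)+O(t).$$
Optimality forces $p_{\mathsf E}=1$ for every such $v$. Thus $VP$ and $VP^\perp$ map into orthogonal subspaces of the environment. This gives $\mathscr N(P\cdot P^\perp)=0$, a contradiction. So every maximizer has full rank.

If there were two maximizers, concavity would make $I$ constant on the segment joining them. By analyticity and continuity, $I$ would remain constant along the same line up to the boundary of the state space. This would produce a singular maximizer. ∎

For the examples, note that $\mathcal V$ is the variance of $\log\Delta_\star$ in the vector $\psi^{\rho_\star}$, where
$$\Delta_\star=\rho_\star^\top\otimes\mathscr N(\rho_\star)\otimes\mathscr N^c(\rho_\star)^{-1}.$$
Thus $\mathcal V=0$ only if $\psi^{\rho_\star}$ is an eigenvector of $\Delta_\star$, with eigenvalue $e^{-C_{\rm EA}}\le1$.

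### 3. Amplitude damping

The Kraus operators are $A_0=\operatorname{diag}(1,\sqrt{1-\gamma})$ and $A_1=\sqrt\gamma\,|0\rangle\langle1|$. The four products $A_i^\dagger A_j$ are linearly independent, so the channel is extreme. It is injective as a linear map, so it is irreducible.

By phase covariance and Lemma E.1, $\rho_\star=\operatorname{diag}(1-u,u)$ with $0<u<1$. The component $|1\rangle_{\mathsf R}|0\rangle_{\mathsf B}|1\rangle_{\mathsf E}$ of $\psi^{\rho_\star}$ is nonzero and has $\Delta_\star$-eigenvalue $(1-(1-\gamma)u)/\gamma>1$. Hence $\mathcal V>0$, and Theorem 2 applies.

Phase covariance and convexity allow diagonal $\rho$ and $\sigma$ in (B1). Evaluating $G_s$ on them gives (5).

### 4. Fourier measurements

Let $d\ge3$, and let $a_0>a_1=\dots=a_{d-1}>0$ sum to one. Put $|v_y\rangle=\sum_j\sqrt{a_j}\,e^{2\pi ijy/d}|j\rangle$ and $c=1-a_1/a_0$. The measurement of [1] has the linearly independent Kraus operators
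$$\frac{|y\rangle\langle v_y|}{\sqrt{da_0}}\quad(0\le y<d),\qquad\sqrt c\,|\infty\rangle\langle j|\quad(1\le j<d).$$

*Regularity.* The vectors $v_y$ span the input space and have pairwise overlaps $a_0-a_1\ne0$. No nontrivial projector commutes with all the effects, so the channel is irreducible. Covariance under the cyclic phase group makes $\rho_\star$ diagonal, with entries $\rho_j>0$. The nonzero components of $\psi^{\rho_\star}$ have $\Delta_\star$-eigenvalues $\rho_0,\dots,\rho_{d-1}$ and $1-\rho_0$. These can all agree only if $d=2$. Hence $\mathcal V>0$.

*Reachability.* The function $Q_s(\rho,\sigma)$ is invariant under diagonal unitaries acting on $\sigma$, so $\sigma$ may be taken diagonal. By covariance and convexity, there is a saddle point with $\rho$ diagonal and $\sigma$ constant on the outcomes $0,\dots,d-1$.

For diagonal $\rho$ and $\sigma$, the operator $G_s$ is diagonal in the Kraus basis, with entries
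$$\frac{\sigma_y^s}{da_0}\sum_ja_j\rho_j^{1+s}\quad(0\le y<d),\qquad c\,\sigma_\infty^s\rho_j^{1+s}\quad(1\le j<d).$$
Its norm is symmetric in $\rho_1,\dots,\rho_{d-1}$, so convexity lets us take these entries equal. Then $\omega$ is constant on each of the two groups of Kraus indices. Every such operator is a linear combination of $\mathscr N^c(|0\rangle\langle0|)$ and $\mathscr N^c(\mathbf 1)$. All orders are therefore reachable, and Theorem 3 applies.

### 5. The strict inequality in Corollary 4

For both families, Ref. [1] proves that $I_\alpha(\mathscr N)<\frac12I_\alpha(\mathscr N^{\otimes2})$ for all $0<\alpha<1$. By (2), $I_\alpha(\mathscr N)<\widetilde I_{1/(2-\alpha)}(\mathscr N)$. Below capacity, $E_{\rm r}(R)$ is positive and is attained at some $\alpha\in[1/2,1)$. Evaluating (3) at this order gives $E_{\rm r}(R)<\widetilde E(R)$. ∎
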